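# Morse Inequalities for Almost All Perturbations of a Compact Nonlinear Program, Below Sard's Smoothness

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider a nonlinear program on a fixed compact regular subset of $R^n$, with inequality constraints and $p$ equality constraints. The objective is perturbed linearly and the right-hand sides by constants. The data are assumed to be $C^2$; if $p\ge2$, the equality constraints are also assumed to be $C^{(n-p+2)/2}$, with fractional classes taken in the little Hölder sense. We prove that, for almost every perturbation, the Morse inequalities hold between the Kuhn–Tucker points of each index and the Čech cohomology of the sublevel sets, with coefficients in a finite field. This is so although the linear independence constraint qualification may fail for every right-hand side in an open set. The exponent $(n-p+2)/2$ is sharp whenever it exceeds 2. The proof uses a sharp version of Sard's theorem relative to a generic subspace of the target.

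AMS Subject Classification: 90C30, 58E05, 58K05

Key Words: Morse inequalities, Kuhn–Tucker points, Sard's theorem, Sensitivity analysis

## SIGNIFICANCE AND EXPLANATION

Morse theory forces an optimization problem to have minima and saddle points in numbers dictated by the shape of its feasible set. The usual justification for a typical problem first shows that the feasible set is regular, which takes about as many derivatives as there are variables. We show that the conclusion survives when this first step fails. On a compact regular domain, two derivatives suffice if there is at most one equality constraint. With more equality constraints, about half the usual number is what is needed.

## Introduction

We study the family of programs

$$(P(u,v,w)):\qquad \underset{x\in C}{\text{minimize}}\ \{f(x)-u^Tx\ \text{ subject to }\ g(x)\le v,\ h(x)=w\},$$

where $f:R^n\to R$, $g:R^n\to R^m$, $h:R^n\to R^p$ and $m,p\ge0$. The fixed set $C$ is compact and is defined by regular $C^\infty$ inequalities; a ball or a box will do.

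Fujiwara [10], [11] approached this family through Morse theory. If $f\in C^2$, $g\in C^n$ and $h\in C^{n-p+1}$, Sard's theorem makes almost every feasible set a manifold with corners, on which the perturbed objective is a Morse function. The Morse relations for Kuhn–Tucker points [13] then apply. Smoothness of this order is also assumed by Spingarn and Rockafellar [17] and in [2, Theorem 2.7]. It can be traded for semialgebraicity or definability [2], [8], but it cannot simply be dropped from the regularity statement [19]. The deformation results of [12] need less than linear independence, but still assume a constraint qualification throughout the feasible set.

We ask whether the topological conclusion depends on regularity at all. Our hypothesis is

> **(H)** $f,g,h\in C^2$. If $p\ge2$ and $n-p>2$, then also $h\in C^{(n-p+2)/2}$.

Our results are the following.

* If $0\le k<q\le d$ and $F:R^d\to R^q$ is of class $C^{1+(d-q)/(k+1)}$, then for almost every value $w$ and almost every $k$-dimensional subspace $E$, the map $F$ is transversal to $w+E$ at every point of $F^{-1}(w)$ (Theorem A). The case $k=0$ is Sard's theorem.
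* Under (H), for almost every $(u,v,w)$, the weak Morse inequalities hold in Čech cohomology over a finite field, in every degree and between any two levels. The strong inequalities hold whenever the counts in them are finite (Theorem B). This is the main result.
* The exponents in Theorem A and in (H) cannot be lowered (Theorem C).

Theorem B is a statement about cohomology. We do not assert a cell decomposition of the feasible set, and the number of Kuhn–Tucker points may be infinite.

The closest results we know of that allow the constraint qualification to fail concern minimizers. Clarke [5] used monotonicity of the optimal value to obtain multipliers for almost every right-hand side of the inequalities. Rifford [15] handled corank-one abnormal minimizers in sub-Riemannian geometry by reduction to one variable. Differentiating a monotone min-max value is Struwe's device [18]; see [3] for a version with index information. We use these ideas, but a cohomology class cannot be localized as a minimizer can, and its min-max value need not be monotone in $w$. Theorem A overcomes the first difficulty by providing one direction that regularizes the whole fibre. A counting argument (Lemma 7) overcomes the second.

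Under the smoothness of Theorem A, with an integer exponent, Federer's theorem [9, 3.4.3] gives corank at most $k$ on almost every fibre. The new point is that a single constant subspace repairs the rank at all points of the fibre. Our proof combines Yomdin's polynomial approximation method [20] with an estimate of contact volume. The examples in Theorem C adapt constructions of Kaufman [14] and Bates [1].

## 1. Preliminaries and Notation

Lebesgue measure is denoted by $|\cdot|$. For a noninteger $s>1$ with integer part $i$, the class $C^s$ consists of the $C^i$ maps with $\|D^iF(x)-D^iF(y)\|=o(\|x-y\|^{s-i})$ uniformly on compact sets. It contains every Hölder class of higher order. For integers, $C^s$ has its usual meaning.

The fixed set is $C=\{x\mid G(x)\le0\}$, where $G\in C^\infty$ and the active gradients of $G$ are linearly independent at each point of $C$. The points with a given active set form a smooth manifold, called a *face* of $C$.

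We fix a finite field, and $H^j$ denotes Čech cohomology of compact pairs over that field. We use the following standard facts.

**(1.1)** A $C^1$ map between manifolds of equal dimension takes null sets, and its critical set, to null sets. The integral of its absolute Jacobian equals the integral over the target of the number of regular preimages [9].

**(1.2)** A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic map on $Z\subseteq R^d$ is $C^2$ on an open subset of $R^d$ contained in $Z$ and of full measure in $Z$. The members of a semialgebraic family have boundedly many connected components [7].

**(1.3)** $H^*$ is homotopy invariant, has exact sequences of triples, and is finite for compact polyhedral pairs. An inclusion $(A',B')\subseteq(A,B)$ with $A'\setminus B'=A\setminus B$ induces an isomorphism (*excision*). The cohomology of a decreasing intersection of compact pairs is the direct limit of their cohomologies (*continuity*). See [16, Chapter 6].

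**(1.4)** A family of intervals of bounded length has a countable disjoint subfamily whose fivefold enlargements cover its union [9].

## 2. Kuhn–Tucker Points: Definition and Properties

Write $\pi=(u,v,w)$ and $f_u(x)=f(x)-u^Tx$. Let $M=M(\pi)$ be the feasible set. For a subset $Y$ of the domain of an objective function, $Y^c$ is the part of $Y$ where the objective is at most $c$.

**Definition.** A point $x\in M$ is a *Kuhn–Tucker (KT) point* if
$$Df_u(x)+\xi^TDG(x)+\lambda^TDg(x)+\mu^TDh(x)=0$$
for some $\mu$ and some $\xi,\lambda\ge0$ that vanish on inactive constraints. Its *value* is $f_u(x)$. It is *nondegenerate* if

* the gradients of the active constraints, including $h$, are linearly independent;
* the multipliers of the active inequalities are positive;
* the Hessian of the Lagrangian is nonsingular on the common kernel of the active gradients.

The number of negative eigenvalues of this restricted Hessian is the *index*.

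Compactness of $C$ is not used in the first lemma.

**Lemma 1.** *Let $f,g,h\in C^2$. For all $\pi$ outside a Borel null set:*

(a) *every KT point is nondegenerate;*

(b) *distinct KT points have distinct values;*

(c) *$\mu^Te\ne0$ at every KT point, for every nonzero $e\in\mathbb Q^p$;*

(d) *every KT point, with its multiplier $\lambda$, is of the form $(x_l(\pi),\lambda_l(\pi))$.*

*Here $(x_l,\lambda_l)$ is a fixed countable family of $C^1$ maps on open sets of parameters, and $\varphi_l(\pi)=f_u(x_l(\pi))$ satisfies $\nabla_u\varphi_l=-x_l$ and $\nabla_v\varphi_l=-\lambda_l$.*

**Proof.** Let $S$ be the face with active set $I$, and let $J\subseteq\{1,\dots,m\}$. The $C^1$ map
$$\Psi(x,\xi_I,\lambda_J,\mu)=\big((Df+\xi_I^TDG_I+\lambda_J^TDg_J+\mu^TDh)(x)^T,\ g_J(x),\ h(x)\big)$$
goes from $S\times R^I\times R^J\times R^p$ to a space of the same dimension. KT points with these active sets give preimages of $(u,v_J,w)$.

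By (1.1) we may discard the critical values of $\Psi$. We may also discard the images of the null sets $\{\xi_i=0\}$, $\{\lambda_i=0\}$ and $\{\mu^Te=0\}$. Let $A$ be the matrix of active gradients and $\mathcal L$ the Hessian of the Lagrangian. The kernel of $D\Psi$ is given by $\mathcal L\dot x+A^T\dot y=0$, $A\dot x=0$. It is trivial exactly when $A$ has full row rank and $\mathcal L$ is nonsingular on $\ker A$. This proves (a) and (c).

Countably many local inverses of $\Psi$ give (d), because along each of them $d\varphi_l=-x_l^Tdu-\lambda_l^Tdv-\mu_l^Tdw$. Finally, the set where $\varphi_l=\varphi_{l'}$ and $x_l\ne x_{l'}$ is a $C^1$ hypersurface. Discarding these sets gives (b). Q.E.D.

**Lemma 2.** *Let $x$ be a nondegenerate KT point of index $k$ and value $c$, and let $M^c$ be compact. For every small $\rho>0$ there is a relatively open neighborhood $U$ of $x$ in $M^c$, disjoint from $M^{c-\rho^2}$, such that $H^j(M^c,M^c\setminus U)$ has dimension one for $j=k$ and is zero otherwise. Moreover $H^k(M^c,M^{c-\rho^2})\ne0$.*

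**Proof.** By the Morse lemma with corners [13], $M$ has topological coordinates $(y,y',r)\in R^k\times R^{k'}\times R_+^{k''}$ near $x$ in which
$$f_u=c-\|y\|^2+\|y'\|^2+\textstyle\sum r_i .$$
(Use the slacks of the active inequalities as the coordinates $r$, apply the $C^2$ Morse lemma on $r=0$, and rescale $r$ along rays.)

Put $U=M^c\cap\{\|y\|<\rho\}$ in this chart, and $\Delta=\{y'=0,\ r=0,\ \|y\|\le\rho\}$. Shrinking $(y',r)$ to zero retracts $(\bar U,\bar U\setminus U)$ onto $(\Delta,\partial\Delta)$. By excision, $H^*(M^c,M^c\setminus U)\to H^*(\Delta,\partial\Delta)$ is therefore an isomorphism. It factors through $H^*(M^c,M^{c-\rho^2})$, since $\partial\Delta\subseteq M^{c-\rho^2}\subseteq M^c\setminus U$. Q.E.D.

## 3. Equality Constraints: A Transversal Direction

Write $q=k+1+l$ and $R^q=R^k\times R\times R^l$, with points $w=(w',w_0,w'')$.

**Lemma 3.** *Let $P=(P',P_0,P''):[0,1]^N\to R^q$ be a polynomial map, with $P''$ taking values in a cube of side $\rho$. For $\varepsilon>0$, let $Z\subseteq R^q\times R^k$ be the set of pairs $(P(x),\theta)$ such that, for some $\zeta\in R^l$,*
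$$a:=DP_0(x)-\theta^TDP'(x)+\zeta^TDP''(x)\in[-\varepsilon,\varepsilon]^N .$$
*Then $|Z|\le\kappa\,\varepsilon^{k+1}\rho^l$, where $\kappa$ depends only on $N$, $q$ and a bound for the degree of $P$.*

**Proof.** By (1.2), choose $x$ and $\zeta$, and hence $a$, as semialgebraic functions of $(w,\theta)\in Z$, of $\varepsilon$, and of the coefficients of $P$. For fixed $P$ and $\varepsilon$ they are $C^2$ on an open set $Z^0$ of full measure in $Z$. Differentiating $P(x)=w$ gives the identity of 1-forms
$$\gamma:=\sum_{i=1}^N a_i\,dx_i=dw_0-\theta^Tdw'+\zeta^Tdw''\qquad\text{on }Z^0 .$$

Let $\Omega=dw''_1\wedge\dots\wedge dw''_l$. Terms containing a factor $dw_i''$ vanish when multiplied by $\Omega$. The right-hand expression for $\gamma$ therefore shows that $\gamma\wedge(d\gamma)^k\wedge\Omega$ is $\pm k!$ times the volume form of $R^q\times R^k$.

The left-hand expression writes the same form as a sum of $N^{k+1}$ terms
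$$a_{i_0}\,dx_{i_0}\wedge da_{i_1}\wedge dx_{i_1}\wedge\dots\wedge da_{i_k}\wedge dx_{i_k}\wedge\Omega .$$
Each term is $a_{i_0}$ times the Jacobian of a semialgebraic map into a box of volume $(2\varepsilon)^k\rho^l$. Regular preimages are isolated in their fibres, so by (1.2) their number is uniformly bounded. By (1.1), the integral of the absolute value of each term is at most a constant times $\varepsilon^{k+1}\rho^l$. Q.E.D.

**Theorem A.** *Let $0\le k<q\le d$ and $s=1+(d-q)/(k+1)$. Let $F$ be a $C^s$ map from a smooth $d$-dimensional manifold to $R^q$. For almost every pair $(w,E)$, where $w\in R^q$ and $E$ is a $k$-dimensional subspace of $R^q$,*
$$\operatorname{Image}DF(x)+E=R^q\qquad\text{for all }x\in F^{-1}(w).\tag{3.1}$$

**Proof.** We may work on a closed unit cube in a chart. Write $F=(F',F_0,F_1,\dots,F_l)$. Almost every $E$ is the graph of a linear map $R^k\to R^{l+1}$, with rows $\Gamma_0,\dots,\Gamma_l$. Condition (3.1) fails at $x$ exactly when the differentials of the functions $F_i-\Gamma_iF'$, $0\le i\le l$, are linearly dependent there. By symmetry it is enough to treat relations whose largest coefficient is the one with $i=0$. The corresponding set of $(w,\Gamma)$ is closed, so Fubini's theorem applies.

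Fix $\Gamma_1,\dots,\Gamma_l$. By a linear change of coordinates in $R^q$, replace $F_i$ by $F_i-\Gamma_iF'$ for $i\ge1$, and call this block $F''$. Put $\theta^T=\Gamma_0$. We must show that
$$\Lambda=\{(F(x),\theta)\mid DF_0(x)-\theta^TDF'(x)+\zeta^TDF''(x)=0\text{ for some }\zeta\in[-1,1]^l\}$$
is null. We may restrict $\theta$ to a bounded set.

Divide the cube into $r^{-d}$ cubes of side $r$, and rescale each to $[0,1]^d$. On each one, the rescaled $F$ and its first derivatives differ from a Taylor polynomial $T$ of degree $\lfloor s\rfloor$ and its first derivatives by at most $\eta$ in every entry. Here $0<\eta=o(r^s)$, uniformly over the cubes. Define
$$P(x,y)=T(x)+\eta\,(2y-\mathbf 1),\qquad (x,y)\in[0,1]^{d+q},$$
where $\mathbf 1$ is the vector of ones. For each $x$ there is a $y$ with $P(x,y)=F(x)$. Hence the part of $\Lambda$ coming from this cube lies in the set $Z$ of Lemma 3, with $\varepsilon=O(\eta)$ and $\rho=O(r)$. Summing over the cubes,
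$$|\Lambda|=O(r^{-d}\eta^{k+1}r^l)=o\big(r^{-d+s(k+1)+q-k-1}\big)=o(1).$$
Let $r\to0$. Q.E.D.

**Definition.** A nonzero $e\in R^p$ is *transversal at* $w$ if $Dh(x)T_xS+Re=R^p$ for every face $S$ of $C$ and every $x\in S\cap h^{-1}(w)$.

Equivalently, at no $x\in C\cap h^{-1}(w)$ is there a nontrivial relation $\xi^TDG+\mu^TDh=0$ with $\mu^Te=0$ and $\xi$ supported on the active constraints. Since $C$ is compact, this condition is open in $(w,e)$.

**Corollary 4.** *Assume* (H) *and $p\ge1$. For almost every $w$, some $e\in\mathbb Q^p$ is transversal at $w$.*

**Proof.** If $p=1$, take $e=1$. If $p\ge2$, faces of dimension less than $p$ have null image. On the other faces, apply Theorem A with $k=1$. Openness then gives a rational $e$. Q.E.D.

## 4. Elastic Programs: The Birth of a Cohomology Class

In this section we assume (H) and $p\ge1$. For $K>0$, consider the usual elastic program in the variable $z=(x,\sigma)$:
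$$(P_K(\pi)):\quad\underset{x\in C,\ \sigma\ge0}{\text{minimize}}\ \{\Phi(z)=f_u(x)+K\sigma\ \text{ subject to }\ g(x)-\sigma\mathbf 1\le v,\ h(x)=w\}.$$
Denote its feasible set by $\hat M=\hat M(\pi)$. The sets $\hat M^c$ are compact, and they decrease to $M^c\times\{0\}$ as $K\to\infty$.

Lemma 1 applies to these programs, with $K$ as one of the parameters. By Fubini's theorem, there is an increasing sequence $K_i\ge2^i$ such that, outside a Borel null set of $\pi$, the conclusions of Lemma 1 hold for $(P(\pi))$ and for all $(P_{K_i}(\pi))$. Call such a $\pi$ *good*. Throughout this section $K$ is a fixed member of the sequence, and KT points are those of $(P_K(\pi))$.

Let $\pi$ be good, and let $e\in\mathbb Q^p$ be transversal at $w$. The set
$$\mathcal N=\{(x,\sigma)\in R^{n+1}\mid h(x)\in w+Re,\ \operatorname{Image}Dh(x)+Re=R^p\}$$
is a $C^2$ manifold. Define $t:\mathcal N\to R$ by $h(x)=w+te$. Write all the inequalities of $(P_K(\pi))$, fixed or variable, as $\psi_i\le0$, and put
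$$X=\{z\in\mathcal N\mid\psi_i(z)\le0\text{ for all }i\},\qquad X_J=X\cap t^{-1}(J).$$
We only use compact sets $J$ so close to $0$ that $e$ is transversal at $w+te$ for all $t\in J$. Then $X_J=\bigcup_{t\in J}\hat M(u,v,w+te)$, and each $X_J^c$ is compact.

**Lemma 5.** *Let $Z\subseteq\hat M$ be compact and $L\ge0$. Suppose that $L=0$, or that $Z$ contains no KT point. Then there are a flow $\Theta_\tau$ on $\mathcal N$, an open neighborhood $W$ of $Z$ in $X$, and numbers $L'>L$ and $\tau_0>0$ such that:*

(a) *for $\tau\ge0$ we have $\Theta_\tau X\subseteq X$, $\Phi\circ\Theta_\tau\le\Phi$ and $|t\circ\Theta_\tau-t|\le\tau$;*

(b) *for $z\in W$ and $0<\tau\le\tau_0$ we have $\Phi(\Theta_\tau z)\le\Phi(z)-L'\tau$ and $\psi_i(\Theta_\tau z)<0$ for all $i$.*

**Proof.** We first find, at each $z\in Z$, a vector $V\in T_z\mathcal N$ with
$$D\Phi\,V<-L,\qquad |Dt\,V|<1,\qquad D\psi_i\,V<0\ \text{ for active }i.\tag{4.1}$$
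By transversality, the active gradients of $G$ are independent on $T_z\mathcal N$. Choose a tangent vector along which they are all negative, and make its $\sigma$-component large. This gives $V^0\in T_z\mathcal N$ with $D\psi_iV^0<0$ for all active $i$.

If $z$ is not a KT point, Farkas' lemma gives $V^1$ with $Dh\,V^1=0$, $D\Phi\,V^1<0$ and $D\psi_iV^1\le0$ for active $i$. Then $Dt\,V^1=0$, and a large multiple of $V^1$ plus a small multiple of $V^0$ satisfies (4.1).

Now let $L=0$. The annihilator of $T_z\mathcal N$ is $\{\mu^TDh\mid\mu^Te=0\}$. By Lemma 1(c) and Farkas' lemma, there is $V^1\in T_z\mathcal N$ with $D\Phi\,V^1<0$ and $D\psi_iV^1\le0$ for active $i$. Add a small multiple of $V^0$ and scale down.

Extend each $V$ to a $C^1$ field on a neighborhood where the inequalities (4.1) persist and the inactive constraints remain inactive. Combine finitely many of these fields, using nonnegative cutoffs whose sum is at most 1 everywhere and equals 1 near $Z$. The resulting field has compact support. It satisfies $D\Phi\,V\le0$ and $|Dt\,V|\le1$ everywhere, and $D\psi_iV\le0$ wherever $\psi_i\ge0$. Near $Z$ the last inequality is strict, and $D\Phi\,V\le-L'$ for some $L'>L$. Its flow has properties (a) and (b). Q.E.D.

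The slices of $X$ may be singular. The next lemma bounds the cohomology that survives on passing to a thinner slab.

**Lemma 6.** *Let $a<b$ and $j\ge0$. For every sufficiently small $\varepsilon>0$ there is $R_0<\infty$ with the following property. For $I=[-\varepsilon,\varepsilon]$ and $I'=[-3\varepsilon,3\varepsilon]$, the restriction*
$$H^j(X_{I'}^c,X_{I'}^a)\to H^j(X_I^c,X_I^a)$$
*has rank at most $R_0$ for all $c\in[a,b]$.*

**Proof.** Apply Lemma 5 with $Z=\hat M^b$ and $L=0$. Take $\varepsilon\le\tau_0$ so small that $X_I^b\subseteq W$. Choose $a=c_0<\dots<c_N=b$ with mesh less than $L'\varepsilon$. The sets
$$O_i=\{z\in\mathcal N\mid \text{all }\psi\text{'s are negative at }z,\ |t(z)|<3\varepsilon,\ \Phi(z)<c_i\}$$
are open in $\mathcal N$. The map $\Theta_\varepsilon$ takes the compact pair $(X_I^{c_{i+1}},X_I^a)$ into $(O_i,O_0)$. Triangulating $\mathcal N$ finely enough, we find a compact polyhedral pair $(Y_i,Y_i')\subseteq(O_i,O_0)$ that contains the image.

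For $c\in[c_i,c_{i+1}]$, the inclusion $(X_I^c,X_I^a)\subseteq(X_{I'}^c,X_{I'}^a)$ is homotopic to $\Theta_\varepsilon$, which factors through $(Y_i,Y'_i)$. Take $R_0=\max_i\dim H^j(Y_i,Y_i')$. Q.E.D.

To compare cohomology classes at different parameters, we use a countable supply of neighborhoods.

**Definition.** A *frame* consists of finite unions $A\supseteq B$ of closed dyadic cubes in $R^{n+1}$, rational numbers $a<b$, and an open box $Q$ of parameters with rational vertices. It is *valid for* $K$ if $\hat M(\pi)^b\subseteq A$ and $\hat M(\pi)^a\subseteq B$ for all $\pi\in Q$.

A frame valid for $K$ is valid for all larger $K$. Fix a valid frame and $\alpha\in H^j(A,B)$. For a closed set $Y$ with $(Y^b,Y^a)\subseteq(A,B)$, define the *birth level*
$$c_\alpha(Y)=\inf\{c\in[a,b]\mid\alpha|(Y^c,Y^a)\ne0\},\qquad\inf\emptyset:=b.$$
Put $c_\alpha(\pi)=c_\alpha(\hat M(\pi))$.

The birth level does not increase when $Y$ grows. In particular, $c_\alpha(\pi)$ is nonincreasing in each $v_i$. By continuity (1.3), a class that vanishes on a compact pair vanishes on a neighborhood of that pair in $(A,B)$. This has two consequences:

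* If $\alpha|(Y^b,Y^a)\ne0$, then the infimum is attained and exceeds $a$.
* The function $c_\alpha(\pi)$ is lower semicontinuous on $Q$. So is the birth level of $\bigcup_{|t|\le\delta}\hat M(u,v,w+te)$, for fixed $\delta$ and $e$, on the open set where that segment of parameters lies in $Q$.

**Lemma 7.** *Fix a nonzero $e\in\mathbb Q^p$. For almost every good $\pi\in Q$ at which $e$ is transversal, there is $L>0$ such that*
$$c_\alpha(X_{[-\delta,\delta]})>c_\alpha(\pi)-L\delta\qquad\text{for }\delta=1/i\text{ and all large }i.\tag{4.2}$$

**Proof.** The exceptional set is Borel, by the semicontinuity just noted. It suffices to show that it meets each line $(u,v,w+Re)$ in a null set. Take a good $\pi\in Q$ at which $e$ is transversal. Choose $I,I',R_0$ as in Lemma 6, with $(u,v,w+Ie)\subseteq Q$. It is enough to prove (4.2) at $(u,v,w+te)$ for almost every $t\in I$.

Abbreviate $c(J)=c_\alpha(X_J)$. We claim that for disjoint compact intervals $J_i\subseteq I$ and points $t_i\in J_i$,
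$$\sum_i\big(c(\{t_i\})-c(J_i)\big)\le(2R_0+2)(b-a).\tag{4.3}$$
Fix a level $c$, and suppose that $c(J_i)<c<c(\{t_i\})$ for $N$ of the intervals. Number these from left to right. For even $i$ with $1<i<N$, let $D_i=[t_{i-1},t_{i+1}]$.

On $(X_{D_i}^c,X_{D_i}^a)$ the class $\alpha$ is nonzero, because $J_i\subseteq D_i$. It vanishes over the two endpoints of $D_i$. By exactness and excision, it therefore comes from
$$H^j\big(X_{D_i}^c,\ X_{\partial D_i}^c\cup X_{D_i}^a\big)\cong H^j\big(X_{I'}^c,\ X_{I'\setminus\operatorname{int}D_i}^c\cup X_{I'}^a\big).$$
Thus there is $\gamma_i\in H^j(X_{I'}^c,X_{I'}^a)$ that equals $\alpha$ over $D_i$ and vanishes over $I'\setminus\operatorname{int}D_i$.

The $D_i$ have disjoint interiors and lie in $I$. Hence the restrictions of the $\gamma_i$ to $(X_I^c,X_I^a)$ are linearly independent. Lemma 6 gives $\lfloor(N-1)/2\rfloor\le R_0$, so $N\le2R_0+2$. Integrating over $c\in[a,b]$ proves (4.3).

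Now consider the points $t$ for which some $J=[t-\delta,t+\delta]\subseteq I$ satisfies $c(\{t\})-c(J)\ge L\delta$. By (1.4) and (4.3), they have outer measure at most $10(2R_0+2)(b-a)/L$. Let $L\to\infty$. Q.E.D.

**Proposition 8.** *For almost every $\pi\in Q$ the following holds. Suppose $\alpha|(\hat M^b,\hat M^a)\ne0$, and let $c=c_\alpha(\pi)$. Then there is exactly one KT point $z$ of value $c$, and its index is $j$. For every relatively open neighborhood $U$ of $z$ in $\hat M^c$ that is disjoint from $\hat M^a$, the class $\alpha|(\hat M^c,\hat M^a)$ lies in the image of $H^j(\hat M^c,\hat M^c\setminus U)$.*

**Proof.** By Corollary 4 and Lemma 7, we may assume that $\pi$ is good and that (4.2) holds for some $L$ and some transversal $e\in\mathbb Q^p$. Let $Y$ be compact, with $\hat M^a\subseteq Y\subseteq\hat M^c$, and suppose $Y$ contains no KT point of value $c$. We show that $\alpha|(Y,\hat M^a)=0$.

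Apply Lemma 5 to $Z=Y\cap\{\Phi=c\}$ and this $L$. On the compact set $Y\setminus W$ the function $\Phi$ is bounded away from $c$. So for small $\delta=1/i$ we have $c-L\delta>a$, and $\Theta_\delta$ maps $(Y,\hat M^a)$ into
$$\big(X_{[-\delta,\delta]}^{c-L\delta},\ X_{[-\delta,\delta]}^a\big).$$
By (4.2), $\alpha$ vanishes on this pair. The flow gives a homotopy from the inclusion to $\Theta_\delta$ within $(X^b_{[-\delta,\delta]},X^a_{[-\delta,\delta]})\subseteq(A,B)$. Hence $\alpha|(Y,\hat M^a)=0$.

Since $\alpha|(\hat M^c,\hat M^a)\ne0$, the choice $Y=\hat M^c$ is impossible. Thus there is a KT point $z$ of value $c$, which is unique by Lemma 1(b). Now take $Y=\hat M^c\setminus U$. The exact sequence of $(\hat M^c,Y,\hat M^a)$ gives the last assertion. Taking $U$ as in Lemma 2 shows that the index is $j$. Q.E.D.

## 5. Equality and Inequality Constraints: The Morse Inequalities

It remains to remove the elastic variable. We write $c_\alpha^K$ to show the dependence on $K$.

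**Lemma 9.** *Assume* (H) *and $p\ge1$. Fix a frame that is valid for large $K$, and $\alpha\in H^j(A,B)$. For almost every $\pi\in Q$ there are only finitely many $i$ such that $c_\alpha^{K_i}(\pi)$ is the value of a KT point of $(P_{K_i}(\pi))$ with $\sigma>0$.*

**Proof.** At a KT point with $\sigma>0$, stationarity in $\sigma$ gives $\lambda_1+\dots+\lambda_m=K$. There is no such point if $m=0$, so let $m\ge1$.

Fix $K=K_i$, and use the branches of Lemma 1(d) for $(P_K)$. A good parameter with the stated property lies, for some $r\le m$, in the Borel set
$$Z_r=\bigcup_l\{\pi\in Q\mid c_\alpha^K(\pi)=\varphi_l(\pi),\ (\lambda_l(\pi))_r\ge K/m\}.$$
On a line parallel to the $v_r$-axis, $c_\alpha^K$ is nonincreasing, with values in $[a,b]$. Consider a point of this line at which $c_\alpha^K$ is differentiable and which is not isolated in $\{c_\alpha^K=\varphi_l\}$. There the derivative equals $\partial\varphi_l/\partial v_r=-(\lambda_l)_r$.

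So the derivative is at most $-K/m$ at almost every point of $Z_r$ on the line, and these points have linear measure at most $m(b-a)/K$. By Fubini's theorem, $|Z_r|=O(1/K)$. Since $\sum1/K_i<\infty$, the Borel–Cantelli lemma finishes the proof. Q.E.D.

For the original program $(P(\pi))$ and $a<b$, put
$$\beta_j(a,b)=\dim H^j(M^b,M^a),$$
and let $\nu_j(a,b)$ be the number of nondegenerate KT points of index $j$ with value in $(a,b]$. Both take values in $\{0,1,\dots,\infty\}$.

**Theorem B.** *Assume* (H). *For almost every $(u,v,w)$, the KT points of $(P(u,v,w))$ are nondegenerate and have distinct values, and the following hold for all real $a<b$.*

(a) *$\beta_j(a,b)\le\nu_j(a,b)$ for every $j$.*

(b) *If $\nu_0(a,b),\dots,\nu_k(a,b)$ are finite, then*
$$\sum_{j=0}^k(-1)^{k-j}\beta_j(a,b)\le\sum_{j=0}^k(-1)^{k-j}\nu_j(a,b),$$
*with equality if $k=n$.*

**Proof.** If $p=0$, add a variable $x_{n+1}\in[-1,1]$ and the constraint $x_{n+1}=w$. For $|w|<1$ this changes neither the feasible set nor the KT points and their indices, and it shifts the objective by a constant. So we may assume $p\ge1$.

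There are only countably many frames, classes and numbers $K_i$. Hence almost every $\pi$ is good and satisfies Proposition 8 and Lemma 9 for all of them at once. Fix such a $\pi$.

(a) First let $a$ be rational, and suppose $\beta_j(a,b)\ge N$ with $N$ finite. Identify $M$ with $M\times\{0\}$. Let $A$ and $B$ be the unions of the dyadic cubes of a given small size that meet $M^b$ and $M^a$, respectively. By continuity, if the size is small enough, there is an $N$-dimensional subspace $V\subseteq H^j(A,B)$ that restricts injectively to $H^j(M^b,M^a)$.

The sets $A$ and $B$ are neighborhoods of $M^b$ and $M^a$. By compactness, there are a rational $b'>b$ and a box $Q\ni\pi$ such that the frame $(A,B,a,b',Q)$ is valid for large $K$. As $V$ is a finite set, Lemma 9 lets us choose such a $K=K_i$ for which no $c_\alpha^K(\pi)$, $\alpha\in V$, is the value of a KT point with $\sigma>0$.

Since $(M^b,M^a)\subseteq(\hat M^b,\hat M^a)$, every nonzero $\alpha\in V$ has its birth level in $(a,b]$. Let $c_1<\dots<c_r$ be the levels that occur. The sets
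$$V_i=\{0\}\cup\{\alpha\in V\mid c_\alpha^K(\pi)\ge c_i\},\qquad V_{r+1}=\{0\},$$
are subspaces, and $V_1=V$. The kernel of the restriction $V_i\to H^j(\hat M^{c_i},\hat M^a)$ is $V_{i+1}$. By Proposition 8 and Lemma 2, its image is one-dimensional. Therefore $r=N$.

Proposition 8 now provides $N$ distinct nondegenerate KT points of $(P_K(\pi))$, of index $j$ and with values $c_1,\dots,c_N$. By the choice of $K$, they all have $\sigma=0$. Such a point is a KT point of $(P(\pi))$ with the same value. The constraint $\sigma\ge0$ is active there, so the tangent space and the restricted Hessian, and hence the index, are also the same. Thus $\nu_j(a,b)\ge N$.

For real $a$, the group $H^j(M^b,M^a)$ is the direct limit of the groups $H^j(M^b,M^{a'})$ over rational $a'\downarrow a$. Each of these has dimension at most $\nu_j(a',b)\le\nu_j(a,b)$. This proves (a).

(b) Partition $(a,b]$ into finitely many half-open intervals of two kinds. The first kind contains no value of a KT point of index at most $k$. The second kind has the form $(c-\rho^2,c]$, where $c$ is the only such value in it and $\rho$ is small enough for Lemma 2. By (a) and Lemma 2, $\beta_j=\nu_j$ for all $j\le k$ on each interval.

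Let $S_k=\sum_{j\le k}(-1)^{k-j}\beta_j$. For $a\le c<c'<c''\le b$, the exact sequence of the triple gives
$$S_k(c,c')+S_k(c',c'')-S_k(c,c'')=\operatorname{rank}\big(H^k(M^{c'},M^c)\to H^{k+1}(M^{c''},M^{c'})\big)\ge0 .$$
Summing over the partition proves the inequality. For $k=n$ the rank is zero, because $\beta_{n+1}\le\nu_{n+1}=0$. Q.E.D.

**Remark.** Taking $a$ very negative and $b$ very large, we see that there are at least $\dim H^j(M)$ KT points of index $j$. If the KT points are finite in number, their alternating count is the Euler characteristic $\chi(M)$. If $M^b$ is connected and $M^a$ is disconnected, there is a KT point of index one with value in $(a,b]$. By using balls of integer radius for $C$, the theorem also applies to programs on all of $R^n$, at almost every parameter with a compact feasible set.

Degree zero gives the sensitivity theorem [11, Theorem B] under the weaker hypothesis (H).

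**Corollary 10.** *Assume* (H). *The global optimum value $\omega(\pi)$ is $C^2$ on an open subset of the parameter space that has full measure in $\{\pi\mid M(\pi)\ne\emptyset\}$.*

**Proof.** Let $\pi$ be as in Theorem B, with $M\neq\emptyset$, and put $c=\omega(\pi)$. For $a<c$ we have $1\le\dim H^0(M^c)\le\nu_0(a,c)\le1$. So $M^c$ is connected and contains a nondegenerate KT point $x$ of index zero. Such a point is a strict local minimizer, and hence $M^c=\{x\}$.

The implicit function theorem continues $x$ and its multipliers to a locally unique $C^1$ branch of KT points. This branch is feasible, so by compactness the global minimizers at nearby parameters are close to $x$. The active gradients there are independent, so these minimizers are KT points with nearby multipliers, and they lie on the branch. Thus $\nabla\omega=-(x,\lambda,\mu)$ is $C^1$ near $\pi$. Q.E.D.

The next consequence extends the Chern–Lashof inequality [4] and the Gauss–Bonnet formula to almost every level set. For $M=h^{-1}(w)$, let $M_{\rm reg}$ be the manifold of regular points of $h$ in $M$. Let $\mathcal K$ be the Lipschitz–Killing curvature on its unit normal bundle, divided by the volume of $S^{n-1}$.

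**Corollary 11.** *Let $1\le p<n$, and let $h$ be proper and satisfy* (H). *For almost every $w$,*
$$\sum_j\dim H^j(M)\le\int|\mathcal K| .$$
*If the right side is finite, then $\chi(M)=\int\mathcal K$.*

**Proof.** Take $f=0$ and $m=0$, and let $C$ be a ball containing $M$ in its interior. For almost every $w$ and almost every $u$, Theorem B holds, and the KT points are exactly the critical points of $-u^Tx$ on $M_{\rm reg}$. By the area formula for the Gauss map, the two integrals are the averages, over $u/\|u\|$, of the number of these points and of their alternating count. Q.E.D.

## 6. Sharpness of the Smoothness Assumptions

**Theorem C.**

(a) *Let $0\le k<q\le d$ and $1\le s<1+(d-q)/(k+1)$. There is a $C^s$ map $F:R^d\to R^q$ of rank at most $q-k$ everywhere, such that every $w\in[-1,1]^q$ has a preimage in $[-1,1]^d$ at which the rank is $q-k-1$. In particular,* (3.1) *fails for all these $w$ and every $k$-dimensional $E$.*

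(b) *Let $p\ge2$, $2\le s<(n-p+2)/2$ and $C\ne\emptyset$. There is $h\in C^s$ such that, for any $f,g\in C^2$, almost every program in some nonempty open set of parameters is feasible and has no KT point. For these programs Theorem* B(a) *fails.*

**Proof.** (a) Put $d'=d-q+k+1$, $\sigma=2^{-d'}$ and $N=2^{(k+1)d'}$. Since $s(k+1)<d'$, there is $\rho<2^{-(k+1)}$ with $\rho^s>\sigma$. Choose similarities $T_1,\dots,T_N$ of ratio $\rho$ that map $Q=[-1,1]^{d'}$ onto disjoint cubes in its interior. Write $S=[-1,1]^{k+1}$ as the union of $N$ cubes $b_j+\sigma S$.

Take smooth functions $\chi_j$ with disjoint supports in the interior of $Q$, such that $\chi_j=1$ near $T_jQ$. Define
$$\psi=\sum_j\chi_jb_j,\qquad \psi_i=\sigma^i\sum_{j_1,\dots,j_i}\psi\circ(T_{j_1}\cdots T_{j_i})^{-1},\qquad F_*=\sum_{i\ge0}\psi_i .$$
The summands of each $\psi_i$ have disjoint supports, so its $C^s$ norm is $O((\sigma\rho^{-s})^i)$. The series of smooth functions therefore converges in $C^s$. The derivatives $D\psi_i$ have disjoint supports, and each has rank at most one. Hence $DF_*$ has rank at most one everywhere.

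At the point of $\bigcap_iT_{j_1}\cdots T_{j_i}Q$ we have $DF_*=0$ and $F_*=\sum_{i\ge0}\sigma^ib_{j_{i+1}}$. These sums fill $S$. Put $F(x,y)=(F_*(x),y)$, with $y\in R^{q-k-1}$.

(b) Use (a) with $k=1$, $d=n$ and $q=p$. The set $C$ has an interior point, so an affine change of variables places the cube $[-1,1]^n$ inside $C$. The resulting $h$ has rank less than $p$ everywhere, and $h(C)\supseteq[-1,1]^p$. No KT point can be nondegenerate, so by Lemma 1 there is no KT point for almost every $\pi$. But $M\ne\emptyset$ whenever $w\in(-1,1)^p$ and all the $v_i$ are large. Then $\beta_0(a,b)\ge1>\nu_0(a,b)$ for suitable $a$ and $b$. Q.E.D.

**Remark.** Let $p\ge1$ and $n-p\ge2$. Part (a) with $k=0$ gives maps $h$ that satisfy (H) and have a critical point on every fibre over an open set. Thus Theorem B covers open families in which no feasible set satisfies the linear independence constraint qualification. For background on that qualification and on the local sensitivity argument in Corollary 10, see [6].
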